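\documentclass[a4paper]{article}
\usepackage{microtype}
\usepackage{xspace,url}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\etal}{\emph{et al.}\xspace}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}

\title{A Short Proof for the Workflow Satisfiability Problem\\
with Nested Class-Independent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A workflow consists of steps, each of which has to be given to a user who is
authorized for it, and of constraints on the combinations of users that may be
chosen. The \emph{workflow satisfiability problem} (WSP) asks whether all these
requirements can be met at once. Suppose that there are $k$ steps, that $r$
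nested equivalence relations on the users are given, and that every constraint
is class-independent for one of the relations and can be checked in polynomial
time. Crampton, Gagarin, Gutin, Jones and Wahlstr\"om proved that WSP can then
be solved in time $O^*(2^{k\log((r+1)k)})$, whatever the authorizations. Their
proof counts nested partitions of the steps using Cayley's formula, generates
them without repetition, and tests each of them using $r$ levels of bipartite
matchings.

We prove the same theorem without any of these tools. We sort the users so that
every class is an interval. We then guess the order in which the steps appear
along this list and, for each two consecutive steps, the number of relations
under which their users are equivalent. There are $k!\,(r+1)^{k-1}$ guesses,
and each is settled by looking for a path in a layered graph and checking at
most one assignment.
\end{abstract}

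\section{Introduction}

An organization that automates a business process has to decide who will carry
out each of its steps. An authorization policy says which users may perform
which steps, and further rules, called \emph{constraints}, relate the users of
different steps. Take an insurance claim that is registered, assessed, paid and
audited. The insurer may require that assessment and payment are handled by
different people in the same team, and that the auditor comes from another
branch. The {\sc Workflow Satisfiability Problem} (WSP) asks for a \emph{valid
plan}, that is, an assignment of users to steps that respects both the policy
and the constraints.

Wang and Li~\cite{WaLi10} showed that WSP is NP-hard and proposed the number
$k$ of steps as a parameter. They found that the problem is W[1]-hard in
general, but \emph{fixed-parameter tractable} (FPT) for some simple types of
constraint. Cohen \etal~\cite{CoCrGaGuJo14} extended tractability to all
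\emph{user-independent} (UI) constraints, which depend only on which steps
share a user, by grouping plans according to their \emph{patterns}.
(Throughout, constraints are assumed to be checkable in polynomial time.)
Karapetyan \etal~\cite{KaGaGu15} gave a shorter argument: list the partitions
of the steps, and for each partition assign users to its blocks by bipartite
matching. Later treatments of UI constraints use the same
argument~\cite{KaGu21,KaPaGuGa19}.

Rules about teams and branches are not UI in general. Crampton, Gutin and
Yeo~\cite{CrGuYe13} modelled such a hierarchy by nested equivalence relations
on the users and obtained FPT algorithms for particular constraints defined by
these relations. Crampton, Gagarin, Gutin and Jones~\cite{CrGaGuJo15}
introduced the much larger family of \emph{class-independent} (CI) constraints.
Together with Wahlstr\"om, they proved that WSP with CI constraints over $r$
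nested relations can be solved in time
$O^*(2^{k\log((r+1)k)})$~\cite[Theorem~3]{CGGJW15}.\footnote{A journal version
appeared as~\cite{CGGJW16}. Our comparisons and statement numbers refer to the
arXiv version~\cite{CGGJW15}. Logarithms are to base $2$, and $O^*$ hides a
polynomial in the input size that does not depend on $k$ or $r$.}

Their proof is the simplest that we know of. It represents a plan by a nested
partition of the steps and has four parts. The first shows that this partition
determines whether the constraints hold. The second decides whether the
partition comes from an authorized plan, using $r$ levels of bipartite graphs
in which the edges at one level are found by solving matching problems at the
next~\cite[Lemmas~2--5]{CGGJW15}. The third counts nested partitions by
encoding them as edge-labelled trees and applying Cayley's
formula~\cite[Theorem~2]{CGGJW15}. The fourth gives a backtracking procedure
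and shows that it meets no nested partition twice.

In this paper, we keep the first part, which takes a few lines, and replace the
other three by a single observation. If the users are sorted so that every
class is an interval, then the relationships among the members of a
non-decreasing sequence of users are determined by the relationships between
\emph{consecutive} members. Once the order of the steps along the sorted list
has been guessed, each step therefore interacts only with its two neighbours,
and choosing authorized users means finding a path. Our patterns are arbitrary
pairs of a permutation and a string, so they are trivial to count and to list.
The argument treats all $r$ levels at once and relies on no earlier result.

Several of the ingredients are borrowed. Patterns are due to Cohen
\etal~\cite{CoCrGaGuJo14}, whose dynamic programming algorithm also takes the
users class by class when it handles constraints given by one equivalence
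relation. The scheme of listing patterns and realizing each separately is that
of~\cite{CGGJW15,KaGaGu15}. The observation about consecutive members is a
standard property of longest common prefixes of sorted strings, familiar from
suffix arrays~\cite{MaMy93}. Paying a factor of about $k!$ so that a linear
order enforces distinctness is also the idea of the random orientation method
of Alon, Yuster and Zwick~\cite{AlYuZw95}. Our contribution is to make the
order part of the pattern and to show that this is enough for the whole
theorem.

Section~\ref{sec:wsp} contains the definitions. We introduce ordered patterns
in Section~\ref{sec:pp}, realize them in Section~\ref{sec:real}, and deduce the
theorem in Section~\ref{sec:main}. Section~\ref{sec:con} compares the resulting
algorithm with the original one.

\section{Workflow Satisfiability}\label{sec:wsp}

We use the model of~\cite{CGGJW15}, and write $[m]$ for $\{1,\dots,m\}$.

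\subsection{Workflows and Valid Plans}

A \emph{workflow} $W=(S,U,\mathcal A,C)$ has a set $S$ of $k\ge1$ \emph{steps}
and a set $U$ of $n$ \emph{users}. The family $\mathcal A$ gives each user $u$
an \emph{authorization list} $A(u)\subseteq S$; these lists are arbitrary. Each
\emph{constraint} in $C$ is a pair $(T,\Theta)$, where $T\subseteq S$ and
$\Theta$ is a set of functions $T\to U$, usually described implicitly.

A \emph{plan} is a function $\pi:S\to U$. It is \emph{authorized} if
$s\in A(\pi(s))$ for every $s\in S$, \emph{eligible} if $\pi|_T\in\Theta$ for
every $(T,\Theta)\in C$, and \emph{valid} if it has both properties. WSP is the
problem of deciding whether a given workflow has a valid plan. As
in~\cite{CGGJW15}, we assume that the condition $\pi|_T\in\Theta$ can be
checked in polynomial time.

\subsection{Constraints over Nested Equivalence Relations}

Let $\sim$ be an equivalence relation on $U$ and let $U^\sim$ be its set of
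classes. For $\theta:T\to U$, let $\theta^\sim:T\to U^\sim$ send each step $s$
to the class of $\theta(s)$, and put
$\Theta^\sim=\{\theta^\sim:\theta\in\Theta\}$. The constraint $(T,\Theta)$ is
\emph{class-independent (CI) for $\sim$} if, whenever $\theta:T\to U$ satisfies
$\theta^\sim\in\Theta^\sim$, we have
\begin{itemize}
\item[(a)] $\theta\in\Theta$, and
\item[(b)] $\phi\circ\theta^\sim\in\Theta^\sim$ for every permutation $\phi$ of
$U^\sim$.
\end{itemize}
The UI constraints are those that are CI for equality.

Equivalence relations $\sim_1,\dots,\sim_r$ on $U$ are \emph{nested} if
$u\sim_{q+1}v$ implies $u\sim_q v$ for every $q\in[r-1]$. An instance of
\emph{WSP with nested CI constraints in $r$ levels} consists of a workflow and
nested relations $\sim_1,\dots,\sim_r$, given by their classes, such that each
constraint is CI for at least one of the relations. The last relation may be
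equality, but need not be. We fix such an instance for the rest of the paper.

\section{Plans and Ordered Patterns}\label{sec:pp}

Number the classes of each relation. The \emph{address} of a user is the string
of length $r$ whose $q$th symbol is the number of the user's $\sim_q$-class.
Let $d(u,v)\in\{0,\dots,r\}$ be the length of the longest common prefix of the
addresses of $u$ and $v$. Since the relations are nested,
\begin{equation}\label{eq:depth}
u\sim_q v\iff d(u,v)\ge q .
\end{equation}
Sort the users lexicographically by address, breaking ties arbitrarily, and
write $\le$ for the resulting linear order on $U$. Addresses with a given
prefix are consecutive in this order, so \emph{every class of every $\sim_q$ is
an interval}.

\begin{definition}
An \emph{ordered pattern} is a tuple $p=(t_1,\dots,t_k;\,d_1,\dots,d_{k-1})$,
where $t_1,\dots,t_k$ is any ordering of $S$ and each $d_i$ is any element of
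$\{0,\dots,r\}$. A plan $\pi$ \emph{follows} $p$ if
\[
\pi(t_i)\le\pi(t_{i+1})\quad\text{and}\quad
d\bigl(\pi(t_i),\pi(t_{i+1})\bigr)=d_i\qquad\text{for all }i\in[k-1].
\]
\end{definition}

There are exactly $k!\,(r+1)^{k-1}$ ordered patterns. Every plan follows at
least one of them: sort the steps by their users, breaking ties arbitrarily,
and read off the numbers $d_i$.

\begin{example}
Let $\sim_1$ have classes $\{u_1,u_2,u_3\}$ and $\{u_4,u_5\}$, let $\sim_2$ be
equality, and let $u_1<\dots<u_5$. The plan that gives steps $s_1,s_2,s_3,s_4$
to users $u_4,u_1,u_3,u_1$, respectively, follows the ordered pattern
$(s_2,s_4,s_3,s_1;\,2,1,0)$. This pattern says that $s_2$ and $s_4$ share a
user, that $s_3$ goes to a later user in the same $\sim_1$-class, and that
$s_1$ goes to a later $\sim_1$-class.
\end{example}

The next lemma is the only place where we need the classes to be intervals. The
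second paragraph of its proof is the usual symmetry argument;
compare~\cite[Lemma~1]{CoCrGaGuJo14} and~\cite[Proposition~3]{CGGJW15}.

\begin{lemma}\label{lem:elig}
If plans $\pi$ and $\sigma$ follow the same ordered pattern and $\pi$ is
eligible, then $\sigma$ is eligible.
\end{lemma}

\begin{proof}
Let the pattern be $(t_1,\dots,t_k;\,d_1,\dots,d_{k-1})$. For all $q\in[r]$ and
$1\le i<j\le k$,
\begin{equation}\label{eq:key}
\pi(t_i)\sim_q\pi(t_j)\iff \min\{d_i,\dots,d_{j-1}\}\ge q .
\end{equation}
Indeed, by~\eqref{eq:depth} and transitivity, the right-hand side says that the
users $\pi(t_i)\le\pi(t_{i+1})\le\dots\le\pi(t_j)$ all lie in one
$\sim_q$-class. As classes are intervals, this happens exactly when the first
and the last of them lie in one class. The same equivalence holds for $\sigma$,
with the same right-hand side.

Now take a constraint $(T,\Theta)\in C$, and let $\sim$ be a relation $\sim_q$
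for which it is CI. By~\eqref{eq:key}, for all steps $s,s'$ we have
$\pi(s)\sim\pi(s')$ if and only if $\sigma(s)\sim\sigma(s')$. Hence
$\pi^\sim(s)\mapsto\sigma^\sim(s)$ is a well-defined bijection between two
subsets of the finite set $U^\sim$, and it extends to a permutation $\phi$ of
$U^\sim$. Since $\pi|_T\in\Theta$, condition~(b) gives
$(\sigma|_T)^\sim=\phi\circ(\pi|_T)^\sim\in\Theta^\sim$, and condition~(a) then
gives $\sigma|_T\in\Theta$.
\end{proof}

\section{Checking Realizability}\label{sec:real}

We call an ordered pattern \emph{realizable} if some authorized plan follows
it.

\begin{lemma}\label{lem:real}
In polynomial time, we can decide whether a given ordered pattern $p$ is
realizable and, if it is, find an authorized plan that follows it.
\end{lemma}

\begin{proof}
Let $p=(t_1,\dots,t_k;\,d_1,\dots,d_{k-1})$. Form a directed graph $G_p$ with
$k$ layers, where layer $i$ has a vertex $(i,u)$ for each user $u$ with
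$t_i\in A(u)$. There is an arc from vertex $(i,u)$ to vertex $(i+1,v)$ when
$u\le v$ and $d(u,v)=d_i$. By definition, a plan $\pi$ is authorized and
follows $p$ if and only if $(1,\pi(t_1)),\dots,(k,\pi(t_k))$ is a path in
$G_p$. Every path from layer $1$ to layer $k$ has this form for some plan
$\pi$. The graph has at most $kn$ vertices, and breadth-first search from
layer~$1$ finds such a path if there is one.
\end{proof}

\section{FPT Algorithm}\label{sec:main}

Algorithm~\ref{alg:main} tries one authorized plan for each realizable ordered
pattern.

\begin{algorithm}[ht]
\caption{Search over ordered patterns}\label{alg:main}
\Input{workflow $(S,U,\mathcal A,C)$ and nested relations
$\sim_1,\dots,\sim_r$}
\Output{a valid plan, or UNSAT}
sort the users by address\;
\ForEach{ordered pattern $p$}{
  \If{$G_p$ has a path from layer $1$ to layer $k$}{
    let $\sigma$ be the plan given by any one such path\;
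    \If{$\sigma$ is eligible}{\Return{$\sigma$}\;}
  }
}
\Return{{\rm UNSAT}}\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider WSP with $k$ steps, arbitrary authorization lists, and nested CI
constraints in $r$ levels that can be checked in polynomial time.
Algorithm~\ref{alg:main} finds a valid plan, or correctly reports that there is
none, in polynomial space and in time $O^*(k!\,(r+1)^{k-1})$. In particular,
the problem is FPT when parameterized jointly by $k$ and $r$, and can be solved
in time $O^*(2^{k\log((r+1)k)})$.
\end{theorem}

\begin{proof}
Any plan that the algorithm returns is authorized by Lemma~\ref{lem:real} and
has been checked to be eligible. Conversely, suppose that a valid plan $\pi$
exists, and let $p$ be an ordered pattern that $\pi$ follows. Then $p$ is
realizable. Unless it has already returned a plan, the algorithm reaches $p$
and finds a plan $\sigma$ that follows $p$. By Lemma~\ref{lem:elig}, $\sigma$
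is eligible, so it is returned.

The ordered patterns are listed by two nested loops, which run in lexicographic
order through the permutations of $S$ and the strings in $\{0,\dots,r\}^{k-1}$.
Each pattern takes polynomial time, and only the current one is stored.
Finally, $k!\,(r+1)^{k-1}\le k^k(r+1)^k=2^{k\log((r+1)k)}$.
\end{proof}

This proves~\cite[Theorem~3]{CGGJW15}. Taking $r=2$ and letting $\sim_2$ be
equality, we obtain the bound $O^*(2^{k\log(3k)})$ of~\cite[Theorem~1]{CGGJW15}
for UI constraints combined with constraints that are CI for one relation.

\section{Conclusion}\label{sec:con}

We have derived the theorem of Crampton \etal~\cite{CGGJW15} from sorting and
graph search. The simplification comes from allowing repetition. A nested
partition of the steps may be described by many ordered patterns, but the
running time in the theorem is large enough to pay for all of them, and for
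each one the matching problems give way to a path problem.

Although the bound $O^*(k!\,(r+1)^{k-1})$ is smaller than the one stated
in~\cite{CGGJW15}, we do not claim a faster algorithm. Applying~\eqref{eq:key}
with $U=S$ and the identity plan shows that every nested partition of $S$ in
$r$ levels can be recovered from some ordered pattern. There are thus at most
$k!\,(r+1)^{k-1}$ nested partitions, and the smaller bound holds for the
original algorithm as well. That algorithm also prunes its search, and we
expect it to remain the better choice in practice. In the worst case, neither
algorithm leaves much room for improvement when $r$ is fixed: Gutin and
Wahlstr\"om~\cite{GuWa16} proved that, unless the Strong Exponential Time
Hypothesis fails, WSP with UI constraints alone cannot be solved in time
$O^*(2^{ck\log k})$ for any $c<1$.

\end{document}
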